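# Regret Distribution with Changing Action Sets: Optimal Tails and the Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how light the regret tail of a linear bandit policy can be when the action set changes over time and expected regret is held to a budget. Simchi-Levi, Zheng and Zhu (2023) found the optimal order for a fixed set of arms and asked how far their linear bandit bound can be improved. Let the action sets have affine dimension at most $m$, and let the worst-case budget $g(T)$ grow like $T^\alpha$. The optimal tail exponent at a threshold $x\gg g(T)$ is asymptotically $2xg(T)/(m\sigma^2T)$ if the horizon $T$ is known, and exactly $\alpha$ times this if it is not. We also give matching bounds under an additional gap-dependent budget. They contain a logarithmic loss that has no counterpart for fixed arms. With two actions per period in dimension $d$, an unknown horizon can cost a factor of order $d$ in the exponent for linear regret.

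## 1. Introduction

In the stochastic linear bandit problem, a decision maker sees a set of feature vectors in each period, picks one, and earns a noisy reward that is linear in the features. In advertising or recommendation, this set changes with every customer. Policies are usually judged by expected regret. However, a policy optimized for that criterion can incur linear regret with a probability that is only polynomially small (Fan and Glynn 2021).

Simchi-Levi, Zheng and Zhu (2023), henceforth SZZ, quantified what a larger expected regret buys in multi-armed bandits. Allow worst-case expected regret $g(T)=T^\alpha$ and instance-dependent expected regret $O(f(T))$. The best worst-case exponent for the probability of regret $x$ is then of order $xg(T)/T\wedge f(T)$ when $T$ is known. When $T$ is unknown, $f(x)$ replaces $f(T)$. So the horizon does not affect the order if only $g$ is imposed, or if $x$ is linear in $T$.

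SZZ also treat linear bandits with changing action sets. There they give upper bounds only, and they list improving those bounds as an open direction. We address two questions:

> *What is the optimal regret tail when action sets change?*
>
> *What does it then cost not to know the horizon?*

Both answers come from one observation. With fixed arms, a sample stays useful forever. When action sets change, earlier exploration can become almost worthless, and the policy must pay for its tail guarantee again.

### 1.1. Our Contributions

Let $d$ be the ambient dimension and $\sigma$ the noise level. Let $m\le d$ bound the affine dimension of each action set, so that $K$ actions per period give $m\le K-1$. Expected regret must be at most $g(T)$ on all instances, and at most $f(T)/\Delta$ on instances with gap $\Delta$. Put
$$
\Phi(t,x,\Delta)=\frac{f(t)}{d\,\ln\left(1+\min\left\{\frac{mt}{dx},\frac1\Delta\right\}\right)}.
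$$

| | known $T$ | unknown $T$ |
|---|---|---|
| budget $g$ only, worst case | $\sim\dfrac{2}{m\sigma^2}\dfrac{xg(T)}{T}$ | $\sim\dfrac{2\alpha}{m\sigma^2}\dfrac{xg(T)}{T}$ |
| both budgets, gap $\Delta$ | $\Theta(\Phi(T,x,\Delta))$ | $\Theta(\min_{t\le T}\Phi(t,x,\Delta))$ |
| both budgets, worst case | $\Theta\left(\frac{xg(T)}{mT}\wedge\Phi(T,x,0)\right)$ | $\Theta\left(\frac{xg(T)}{mT}\wedge\min_{t\le T}\Phi(t,x,0)\right)$ |

*Table 1. Optimal value of $-\ln\sup\mathbb P(\text{Regret}\ge x)$ above the budget. Corollaries 1 and 2 give the precise ranges. The last two rows assume $d\ge2$. Their any-time entries are uniform in $d$ and $m$ if $f$ grows polynomially or $m\asymp d$.*

1. **The exact worst-case trade-off.** Written in terms of its regret guarantee $g$, the SZZ bound has exponent of order $xg(T)/(dT\ln^2T)$. We find the optimal exponent, including its constant. An unknown horizon costs exactly a factor $\alpha$, which is one half for budgets near $\sqrt T$.

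2. **The trade-off under both budgets.** We obtain the last two rows of Table 1 with no logarithmic slack, using one policy for all thresholds. Already for $d=2$ and $x=T^\delta$ with $\delta<1$, the term $f(T)$ of SZZ must become $f(T)/\ln T$. For polylogarithmic $f$, the exponent for linear regret is $\Theta(f(T)/m)$ if $T$ is known and $\Theta(f(T)/d)$ if it is not.

3. **Consequences for earlier guarantees.** For fixed $d\ge2$, the least feasible $f(T)$ has order $\ln^2T$. We also show that the instance-dependent linear bandit bound stated by SZZ needs a correction.

### 1.2. Related Work

**Regret Tails with Fixed Arms.** Audibert et al. (2009) and Salomon and Audibert (2011) studied regret concentration and the limits of any-time policies. Change-of-measure bounds on the tail appear in Lattimore and Szepesvári (2020, Chapter 17), Fan and Glynn (2021), and Simchi-Levi et al. (2022). Gupta et al. (2026) found the exact exponent for linear regret with two Gaussian arms and a slowly varying budget. An any-time policy attains their exponent.

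**Changing Action Sets.** Abbasi-Yadkori et al. (2011) proved gap-dependent regret of order $\ln^2T/\Delta$ in fixed dimension. Li et al. (2019) used features of geometrically growing length to prove a minimax lower bound of order $\sqrt{T\ln T}$. Foster et al. (2020b) showed that a form of the eluder dimension is unavoidable in gap-dependent bounds with adversarial contexts. Our hard instances build on these two constructions. Jin (2026) studies minimax rates for adaptive action sets. These lower bounds concern expected regret rather than its trade-off with the tail.

**Exploration Designs.** Inverse gap weighting is due to Abe and Long (1999) and Foster and Rakhlin (2020). We use the log-determinant design of Foster et al. (2020a). Their analysis, combined with a high-probability regression bound, already yields the *order* of the first row of Table 1. Our contribution to that row is the pair of constants. We also use reweighted optimal designs (Zhu et al. 2022), variable confidence levels (Li et al. 2019), projected Newton updates (Hazan et al. 2007), and clipping (Simchowitz and Jamieson 2019).

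### 1.3. Organization and Notation

Section 2 defines the model. Sections 3 and 4 give the lower and upper bounds, Section 5 draws consequences, and Section 6 concludes. The appendices contain the proofs.

We write $[T]=\{1,\dots,T\}$, and $\wedge,\vee$ for minimum and maximum, with $1/0=\infty$. The Euclidean unit ball of $\mathbb R^d$ is $\mathbb B$, and the coordinate vectors are $\mathbf e_i$. Put $\|v\|_V^2=v^\top Vv$ and $\gamma_t=d\ln(1+t)$. Positive constants $c,C,C_i$ depend only on $\sigma$.

## 2. The Setup

Fix $1\le m\le d$ and $\sigma>0$. In period $t$ the policy observes a finite nonempty set $\mathcal A_t\subset\mathbb B$ of affine dimension at most $m$, which may depend on the past. It chooses $a_t\in\mathcal A_t$, possibly at random, and receives $r_t=\theta^\top a_t+\epsilon_t$, where $\theta\in\mathbb B$ is unknown. Given the past, $\mathcal A_t$ and $a_t$, the noise satisfies $\mathbb Ee^{\lambda\epsilon_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. We write $\mathbb E_t$ for expectation given the past and $\mathcal A_t$.

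Let $a_t^*$ be an optimal action, and set
$$
\Delta_t=\theta^\top(a_t^*-a_t)\in[0,2],\qquad R(T)=\sum_{t\le T}\Delta_t.
$$
A *fixed-time* policy may use $T$. An *any-time* policy may not.

### 2.1. Regret Budgets and Tail Exponents

For $\Delta\in[0,1]$, let $\mathcal I_\Delta$ be the class of instances in which every suboptimal action, in every period, loses at least $\Delta$. Thus $\mathcal I_0$ contains all instances.

**1. Regret budgets.** A *budget* is a positive, strictly increasing, concave function on $[0,\infty)$. A policy is *$(f,g)$-efficient* if
$$
\sup_{\mathcal I_\Delta}\mathbb E[R(T)]\le g(T)\wedge\frac{f(T)}\Delta\qquad\text{for all }T,\Delta.
$$
A budget $g$ has *index* $\alpha$ if $g(\lambda t)/g(t)\to\lambda^\alpha$ for every $\lambda>0$. In that case $g(t)=t^{\alpha+o(1)}$.

**2. Tail exponents.** The tail exponent of a policy is
$$
\Lambda_\Delta(T,x)=-\ln\sup_{\mathcal I_\Delta}\mathbb P(R(T)\ge x).
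$$
Larger values mean lighter tails. To compare constants, we follow SZZ in considering all thresholds $\rho T^\delta$, and define
$$
\kappa_\delta=\inf_{\rho>0}\ \liminf_{T\to\infty}\frac{\Lambda_0(T,\rho T^\delta)}{\rho T^{\delta}\,g(T)/T}.
$$

## 3. Tail Lower Bound: Exploration Expires

All instances in this section have Gaussian noise and deterministic action sets. We begin with a worst-case budget alone.

**Theorem 1.** *Let $g$ have index $\alpha\in[1/2,1)$, and let $\delta\in(\alpha,1]$. If $\sup_{\mathcal I_0}\mathbb E[R(T)]\le(1+o(1))g(T)$, then*

1. *$\kappa_\delta\le 2/(m\sigma^2)$ for a fixed-time policy;*
2. *$\kappa_\delta\le 2\alpha/(m\sigma^2)$ for an any-time policy.*

*If $m<d$ and $\delta<1$, these bounds hold for each $\rho$ separately.*

The proof divides time into stages and lengthens the features sharply from one stage to the next. Earlier observations then say little about the current decision. To keep an exponent $\kappa xg(t)/t$ at time $t$, the policy must spend about $\kappa m\sigma^2g(t)/(2t)$ per period in the current stage. An any-time policy must do so at all times, and $\int_1^Tg(t)\,dt/t\sim g(T)/\alpha$.

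With a gap $\Delta$, exploration can expire about $(d/m)\ln(1/\Delta)$ times. This leads to the next result.

**Theorem 2.** *Let $d\ge2$, and let the policy be $(f,g)$-efficient. In parts 1 and 2, let $\Delta\le1/16$ and $1\vee2(g(T)\wedge f(T)/\Delta)\le x\le T/24$.*

1. *For $\Delta=0$, we have $\Lambda_0(T,x)\le2+Cxg(T)/(mT)$.*
2. *We have $\Lambda_\Delta(T,x)\le2+C\Phi(T,x,\Delta)$. For an any-time policy, $\Lambda_\Delta(T,x)\le2+C\min_{t\in[T]}\Phi(t,x,\Delta)$.*
3. *If the policy is any-time and $f$ is unbounded with index $0$, then*
$$
\liminf_{T\to\infty}\frac{\Lambda_{1/16}(T,T/32)}{f(T)}\le\frac{20}{\sigma^2d}.
$$

## 4. Tail Upper Bound: Exploring at a Steady Rate

Both of our policies use projected recursive least squares. Let $G_t=\sum_{s\le t}a_sa_s^\top$, $V_t=I+G_t$ and $\hat\theta_0=0$. Define $\hat\theta_t$ as the projection onto $\mathbb B$, in the norm $\|\cdot\|_{V_t}$, of
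$$
\hat\theta_{t-1}+V_t^{-1}a_t(r_t-\hat\theta_{t-1}^\top a_t).
$$
The horizon enters only through the following schedules.

| | $f_t$ | $\phi_t$ | $\psi_t$ | $\xi_t$ |
|---|---|---|---|---|
| fixed-time | $f(T)$ | $f(T)/T$ | $g(T)/T$ | $f(T)/g(T)$ |
| any-time | $f(t)$ | $f(t)-f(t-1)$ | $g(t)-g(t-1)$ | $f(t)/g(t)$ |

We measure estimation error by
$$
\zeta_t(a)=(\hat\theta_{t-1}-\theta)^\top a,\quad Q_t=\|\hat\theta_t-\theta\|_{V_t}^2,\quad D_t=\mathbb E_t[\zeta_t(a_t)^2],\quad W_t=\sum_{s\le t}D_s.
$$

**Lemma 1.** *There is $C_1\ge2$ such that, for every policy and $L>0$, with probability at least $1-3e^{-L}$, for all $t\ge1$,*
$$
Q_t\le1+\sigma^2(\gamma_t+2L)\le C_1(\gamma_t+L),\qquad W_t\vee\sum_{s\le t}\zeta_s(a_s)^2\le C_1(\gamma_t+L).
$$

### 4.1. The Design for a Worst-case Budget

The regret of the log-determinant design is controlled by $W_T$. However, Lemma 1 has the sharp coefficient $2\sigma^2$ only for $Q_t$. We therefore let the policy check that these two quantities are comparable, and explore faster whenever the check fails.

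For a distribution $q$ on $\mathcal A_t$, let $\bar a(q)$ be its mean. Let $\Sigma(q)$ be its covariance, restricted to the span of $\mathcal A_t-\mathcal A_t$. With $q_s$ the distribution used in period $s$, put
$$
W_t(\vartheta)=\sum_{s\le t}\sum_aq_s(a)\big((\hat\theta_{s-1}-\vartheta)^\top a\big)^2,
$$
so that $W_t(\theta)=W_t$. Fix $\varepsilon\in(0,1]$ and a sufficiently large $C_2$. The *audit passes at time $t$* if
$$
W_t(\vartheta)\le(1+\varepsilon)^3\|\vartheta-\hat\theta_t\|_{V_t}^2+C_2\gamma_t/\varepsilon\qquad\text{for all }\vartheta\in\mathbb B.\tag{1}
$$
This condition depends only on observed data, and it holds at $t=0$.

**Algorithm 1 (Audited design).** In period $t$:

1. Set $\tilde\psi_t=\psi_t$ if the audit passes at time $t-1$, and $\tilde\psi_t=\psi_t/\varepsilon$ otherwise.
2. Draw $a_t$ from a maximizer $q_t$ of $\hat\theta_{t-1}^\top\bar a(q)+(\tilde\psi_t/m)\ln\det\Sigma(q)$.

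**Theorem 3.** *On every instance, Algorithm 1 satisfies*
$$
\mathbb E[R(T)]\le g(T)+C\psi_1/\varepsilon+Cm\gamma_T/\psi_T.
$$
*For every $L>0$, with probability at least $1-4e^{-L}$,*
$$
R(T)\le\frac C\varepsilon\left(g(T)+\frac{m\gamma_T}{\psi_T}\right)+(1+C\varepsilon)\frac{m\sigma^2L}{2\psi_T}.
$$

**Corollary 1.** *Let $g$ have index $\alpha\in[1/2,1)$, with $g(T)/\sqrt{T\ln T}\to\infty$, and let $\delta\in(\alpha,1]$. Consider policies with worst-case expected regret at most $(1+o(1))g(T)$. The supremum of $\kappa_\delta$ is $2/(m\sigma^2)$ over fixed-time policies and $2\alpha/(m\sigma^2)$ over any-time policies.*

**Remarks.**

1. **Average and marginal budgets.** The optimal exponent is proportional to the average budget $g(T)/T$ when $T$ is known. It is proportional to the marginal budget $g(T)-g(T-1)$ when $T$ is unknown.

2. **The role of changing actions.** Take $d=m=1$, where Theorem 1 already gives the factor $\alpha$. If $\mathcal A_t=\{0,z\}$ is constant, that loss vanishes. Use the SZZ bonus $g(t)/n$, where $n$ counts plays of $z$: play $z$ exactly when its accumulated reward exceeds $-g(t)$. Write $\mu=\theta z$. If $\mu<0$, Wald's identity gives $\mathbb E[R(T)]\le g(T)+1+\mathbb E\max_{t\le T}|\epsilon_t|=(1+o(1))g(T)$. If $\mu>0$, regret $x$ requires $x/\mu\le T$ and an accumulated reward that reaches $-g(x/\mu)$. By Ville's inequality and concavity, this has probability at most $e^{-2\mu g(x/\mu)/\sigma^2}\le e^{-2xg(T)/(\sigma^2T)}$.

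### 4.2. The Design for Two Budgets

With $C_0=4C_1$, assume that $f/g$ is non-increasing and that
$$
f(t)\ge C_0\gamma_t^2,\qquad g(t)\ge C_0\gamma_t\sqrt t\qquad(t\ge1).\tag{2}
$$
For $\ell>0$ and $u\in(0,1]$, define
$$
w_t(a,\ell)=\sqrt{\ell\,a^\top(G_{t-1}+\ell I)^{-1}a},\qquad\ell_t(u)=\frac{f_t}{d\ln(e/u)}.
$$
Here $w_t(a,\ell)$ is a confidence width at level $\ell$, and $\ell_t(u)$ is the level that the budget can afford at accuracy $u$. Set
$$
b_t(a)=\inf\{u\in(0,1]:w_t(a,\ell_t(u))\le u\},
$$
$$
\mathrm{rad}_t(a)=3\max\big\{w_t(a,3C_1\gamma_t),\ b_t(a)\mathbf 1\{b_t(a)>\xi_t\}\big\}.
$$
Let $\hat\Delta_t(a)=\max_{a'\in\mathcal A_t}\hat\theta_{t-1}^\top(a'-a)$ be the estimated gap. In analogy with the two-phase bonus of SZZ, define the exploration weight
$$
\omega_t(a)=\begin{cases}1\wedge\psi_t/\hat\Delta_t(a),&\hat\Delta_t(a)\le3\xi_t,\\ 1\wedge\phi_t/\hat\Delta_t(a)^2,&\hat\Delta_t(a)>3\xi_t.\end{cases}
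$$

We use the theorem of Kiefer and Wolfowitz (1960). A finite family of vectors spanning an $r$-dimensional space carries a distribution $\mu$ with $(v^\top z)^2\le r\,\mathbb E_{z'\sim\mu}(v^\top z')^2$ for every $v$ and every $z$ in the family. Let $\mu_t$ be such a distribution for the family $(\sqrt{\omega_t(a)}\,a)_{a\in\mathcal A_t}$.

**Algorithm 2 (UCB with steady exploration).** In period $t$:

1. Let $o_t$ maximize $\hat\theta_{t-1}^\top a+\mathrm{rad}_t(a)$ over $\mathcal A_t$.
2. Draw $a\sim\mu_t$. Play $a$ with probability $\omega_t(a)/2$, and otherwise play $o_t$.

To state its guarantee, put
$$
\tau_t=t\wedge\frac{mf_t}{d\phi_t},\qquad\Psi(T,x,\Delta)=\min_{t\in[T]}\frac{f_t}{d\ln(1+\min\{\tau_t/x,1/\Delta\})}.
$$

**Theorem 4.** *Under these assumptions, Algorithm 2 has the following properties.*

1. *(expected regret) It is $(Cf,Cg)$-efficient.*
2. *(worst-case tail) If $x\ge C(g(T)+m\gamma_T/\psi_T)$, then*
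$$\Lambda_0(T,x)\ge c\min\{x\psi_T/m,\ \Psi(T,x,0)\}-2.$$
3. *(gap-dependent tail) If $\Delta>0$, $x\ge Cf(T)/\Delta$, and $\xi_t\le\Delta/36$ for all $t>x/4$, then*
$$\Lambda_\Delta(T,x)\ge c\,\Psi(T,x,\Delta)-2.$$

If $f=o(g)$, the condition on $\xi_t$ holds for every fixed gap once $T$ is large. Running the policy with $(f/C,g/C)$ meets the budgets exactly.

**Corollary 2.** *Let $d\ge2$, let $g$ have index in $[1/2,1)$, and let $(f/C,g/C)$ satisfy the assumptions of Theorem 4.*

1. *On the range common to Theorems 2 and 4, the last two rows of Table 1 are optimal among $(f,g)$-efficient policies, up to constant factors and an additive $2$. For known $T$ the factors depend only on $\sigma$. For unknown $T$ they also depend on $\inf_tt\psi_t/g(t)>0$ and on*
$$A=\min\Big\{\frac dm,\ \sup_t\frac{f(t)}{t\phi_t}\Big\}.$$
2. *If $f$ has index $0$, the best value of $\liminf_T\Lambda_{1/16}(T,T/32)/f(T)$ is $\Theta(1/m)$ for fixed-time policies and $\Theta(1/d)$ for any-time policies.*

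## 5. Implications for Earlier Guarantees

### 5.1. The Least Feasible Budget

With fixed arms, SZZ can use any $f(T)=\omega(\ln T)$. Changing action sets raise this threshold, even with two actions per period and a known gap.

**Proposition 1.** *Fix $d\ge2$. For all sufficiently large $T$ and all $\Delta\in[T^{-1/8},1/16]$, every policy satisfies*
$$
\sup_{\mathcal I_\Delta}\mathbb E[R(T)]\ge c\,\frac{d\ln(1/\Delta)\ln T}{\Delta}.
$$

Hence every $(f,g)$-efficient policy has $f(T)\ge cd\ln^2T$ for large $T$. Theorem 4 attains this order in $T$, with $f(t)\propto\ln^2(t+e^4)$ and $g(t)\propto\sqrt{t+e^4}\ln(t+e^4)$.

### 5.2. A Correction to the Linear Bandit Bound of SZZ

Consider Theorem 6, part 2, in the revised arXiv version of SZZ. Take $d=2$, $\sigma=\eta=1$, $\alpha=1/2$ and $f(T)=T^{1/4}$ there, and put $u=T^{-1/8}$.

The stated bound would give expected regret $O(f(T)/u)$ at gap $u$. It would also give an exponent of at least $f(T)/3$ for $x\ge T^{3/4}$ at gap $u/2$. Now apply Lemma 3 below with $\Theta(\ln T)$ equal stages; the instances in its proof satisfy the assumptions of SZZ. It yields $f(T)\ln T=O(f(T))$, a contradiction.

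The discrepancy arises where their proof puts $\sqrt{f(T)}$ over the denominator $\sqrt{d\ln T}$ without multiplying it by that factor. This issue does not affect their multi-armed results.

## 6. Conclusion

When action sets change, a policy must keep paying for its tail guarantee. This produces the factor $\alpha$, the factor $d/m$, and the logarithm in $\Phi$.

Several cases remain open. Our policies use $\sigma$, unlike those of SZZ, and we assume finite action sets and $\|\theta\|_2\le1$. Condition (2) is not optimized in $d$. For polylogarithmic $f$ and $m\ll d$, we match the any-time bounds at a linear threshold, and elsewhere claim a match only within a factor $d/m$. We have not determined the exact constants under two budgets.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abe N, Long PM (1999) Associative reinforcement learning using linear probabilistic concepts. *ICML*.

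Audibert JY, Munos R, Szepesvári C (2009) Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.

Fan L, Glynn PW (2021) The fragility of optimized bandit algorithms. arXiv:2109.13595.

Foster DJ, Gentile C, Mohri M, Zimmert J (2020a) Adapting to misspecification in contextual bandits. *NeurIPS*.

Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Foster DJ, Rakhlin A, Simchi-Levi D, Xu Y (2020b) Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104.

Gupta P, Sethi A, Agrawal S (2026) Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.

Hazan E, Agarwal A, Kale S (2007) Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.

Jin T (2026) Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

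Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Li Y, Wang Y, Zhou Y (2019) Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.

Salomon A, Audibert JY (2011) Deviations of stochastic bandit regret. *ALT*.

Simchi-Levi D, Zheng Z, Zhu F (2022) A simple and optimal policy design for online learning with safety against heavy-tailed risk. *NeurIPS*.

Simchi-Levi D, Zheng Z, Zhu F (2023) Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

Simchowitz M, Jamieson K (2019) Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.

Zhu Y, Foster DJ, Langford J, Mineiro P (2022) Contextual bandits with large action spaces: Made practical. *ICML*.

## Appendix A. Proofs for Section 3

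We first record a standard change of measure.

**Lemma 2.** *Consider an instance with parameter $\theta$, noise $N(0,\sigma^2)$, deterministic action sets, and $\mathbb E[R(T)]\le B$. Let $I\subset[T]$ be an interval ending at $t$. Suppose that throughout $I$ an action $a$ loses $u>0$ under $\theta$, and beats every other action by at least $u$ under $\theta'$. Let $\mathbb P'$ be the law under $\theta'$ with the same action sets up to $t$. Then, for $\varepsilon\in(0,1)$,*
$$
\Big(1-\frac B{\varepsilon u|I|}\Big)\ln\frac1{\mathbb P'(R(t)\ge(1-\varepsilon)u|I|)}\le\mathrm{KL}+\ln2,\qquad\mathrm{KL}=\frac1{2\sigma^2}\mathbb E\sum_{s\le t}((\theta'-\theta)^\top a_s)^2.
$$

**Proof.** Let $E$ be the event that $a$ is played at most $\varepsilon|I|$ times in $I$. Markov's inequality gives $\mathbb P(E)\ge1-B/(\varepsilon u|I|)$. Under $\theta'$, the event $E$ implies $R(t)\ge(1-\varepsilon)u|I|$. By the chain rule, $\mathrm{KL}$ is the relative entropy between the two laws of the first $t$ periods. Data processing gives $\mathrm{KL}\ge\mathbb P(E)\ln(1/\mathbb P'(E))-\ln2$. $\square$

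**Proof of Theorem 1.** Fix $\varepsilon\in(0,1)$ and an integer $J$, with $J=1$ in the fixed-time case. Let $T=Jn$ with $n\to\infty$, and split $[T]$ into $J$ stages of length $n$. Put
$$
u_j=\varepsilon^{J-j}T^{\delta-1}/\sqrt m,\qquad\theta=-(\mathbf e_1+\dots+\mathbf e_m)/\sqrt m.
$$
Stage $j$ offers $0$ and the actions $\sqrt m\,u_j\mathbf e_i$, $i\in[m]$. Each nonzero action loses $u_j$. Let $N_{ji}$ count the plays of the $i$th one.

Apply Lemma 2 to stage $j$ and action $i$, obtaining $\theta'$ by reversing the sign of coordinate $i$. Then $\mathrm{KL}_{ji}=2\sigma^{-2}\sum_{j'\le j}u_{j'}^2\mathbb EN_{j'i}$, so
$$
\sum_{j,i}\frac{\mathrm{KL}_{ji}}{u_j}=\frac2{\sigma^2}\sum_{j',i}u_{j'}\mathbb EN_{j'i}\sum_{j\ge j'}\varepsilon^{j-j'}\le\frac{2(1+o(1))g(T)}{\sigma^2(1-\varepsilon)}.\tag{3}
$$

The threshold $x_j=(1-\varepsilon)u_jn$ is a constant multiple of $(jn)^\delta$. For $0<\kappa<\kappa_\delta$ and large $n$, we therefore have
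$$
\Lambda_0(jn,x_j)\ge\kappa(1-\varepsilon)u_j\,g(jn)/j.
$$
This bounds the logarithm in Lemma 2 from below. For $j<J$, this step uses the fact that the policy is any-time. The prefactor in Lemma 2 tends to one because $g(T)=o(T^\delta)$.

Divide by $u_j$ and sum over $j$ and $i$. The terms $\ln2$ contribute $O(T^{1-\delta})=o(g(T))$. Dividing by $g(T)$ and using (3) gives
$$
\kappa\cdot\frac1J\sum_{j=1}^J\Big(\frac jJ\Big)^{\alpha-1}\le\frac2{m\sigma^2(1-\varepsilon)^2}.
$$
The average equals $1$ for $J=1$ and tends to $1/\alpha$ as $J\to\infty$. Letting $\varepsilon\to0$ proves both parts.

Now let $m<d$ and $\delta<1$, and fix $\rho$. Choose $u_j$ so that $(1-\varepsilon)u_jn=\rho(jn)^\delta$, and put $z_j=\frac12(\varepsilon^{J-j}u_j/u_J)^{1/2}$. Use $\theta=\mathbf e_d/2$, the actions $0$ and $z_j\mathbf e_i-2u_j\mathbf e_d$, and the alternatives $\theta+(2u_j/z_j)\mathbf e_i$. These vectors lie in $\mathbb B$ for large $n$, since $u_j\to0$ and $z_j$ does not depend on $n$. As $u_j(z_{j'}/z_j)^2=u_{j'}\varepsilon^{j-j'}$, (3) and the rest of the argument are unchanged. $\square$

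For $d\ge2$, put $k=m\wedge(d-1)$ and $p=\lfloor(d-1)/k\rfloor$. Then
$$
k\ge m/2,\qquad kp\ge d/4,\qquad p\le2d/m.
$$

**Lemma 3.** *Let $0<u\le1/8$ and $H=\lfloor\log_4(1/(2u))\rfloor$. Let $I_1,\dots,I_J$ be successive disjoint intervals in $[T]$, with $J\le pH$. Suppose $\mathbb E[R(T)]\le B$ on $\mathcal I_u$, and $x_j=u|I_j|/2\ge2B$ for all $j$. Then*
$$
k\sum_{j=1}^J\big(\Lambda_{u/2}(T_j,x_j)-2\big)\le5uB/\sigma^2
$$
*with $T_j=T$. For an any-time policy one may instead take $T_j=\max I_j$.*

**Proof.** Form $p$ disjoint blocks of $k$ coordinates in $[d-1]$. Give each interval a block and a level $h\in[H]$, so that the levels used with any one block increase strictly over time. Take $\theta=\mathbf e_d/2$. During an interval of level $h$, offer $0$ and the actions $4^hu\,\mathbf e_i-2u\,\mathbf e_d$ for $i$ in its block. In all other periods offer only $0$. All these vectors lie in $\mathbb B$, and each nonzero action loses $u$.

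For interval $j$ of level $h$, and $i$ in its block, let $\theta'=\theta+2\cdot4^{-h}\mathbf e_i\in\mathbb B$. In this alternative, offer only $0$ after $I_j$. Action $i$ now has mean $u$ in $I_j$. At an earlier level $h-s$ its mean increases by $2u4^{-s}\le u/2$. No other mean changes, so the alternative lies in $\mathcal I_{u/2}$.

Under $\theta$, nonzero actions are played at most $B/u$ times in expectation. Each such play contributes at most $2u^2\sigma^{-2}\sum_{s\ge0}16^{-s}$ to $\sum_{j,i}\mathrm{KL}_{ji}$. That sum is thus at most $32uB/(15\sigma^2)$. Lemma 2 with $\varepsilon=1/2$ gives $\Lambda_{u/2}(T_j,x_j)\le2\mathrm{KL}_{ji}+2$. Summing over $j$ and $i$ finishes the proof. $\square$

**Proof of Theorem 2.**

**1.** Apply Lemma 3 with $I_1=[T]$, $u=2x/T$ and $B=g(T)$.

**2.** Suppose that $2\Delta\le u\le1/8$, $1\le J\le pH$ and $3Jx/u\le T$. Use $J$ intervals of length $\lceil2x/u\rceil$ and $B=g(T)\wedge f(T)/u$. Lemma 3 gives
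$$
\Lambda_\Delta(T,x)\le2+\frac{5f(T)}{\sigma^2kJ}.
$$
Let $y=\min\{mT/(dx),1/\Delta\}$. It remains to choose $u$ and $J$ with $kJ\ge cd\ln(1+y)$. Let $y_0$ be a large absolute constant.

- If $y\le y_0$, take $u=1/8$ and $J=p\wedge\lfloor T/(24x)\rfloor$. Then $kJ\ge d\min\{1/4,y/96\}$, which suffices.
- If $y>y_0$, take $u=y^{-1/2}\ge\sqrt\Delta\ge2\Delta$ and $J=pH$. Then $3Jx/u\le6(d/m)x\sqrt y\ln y\le(d/m)xy\le T$. Also $kJ\ge dH/4\ge cd\ln(1+y)$.

For an any-time policy, $\Lambda_\Delta(T,x)\le\Lambda_\Delta(t,x)$ whenever $t\le T$. The bound just proved applies at every $t\in[t_0,T]$, where $t_0=\lceil24x\rceil$. For $t<t_0$, concavity gives
$$
\Phi(t,x,\Delta)\ge\frac{xf(t)}{mt}\ge\frac{f(t_0)}{25m}\ge\frac{\ln2}{25}\,\Phi(t_0,x,\Delta).
$$
The last step uses $d\ln(1+m/d)\ge m\ln2$. So the minimum may be taken over all of $[T]$.

**3.** Let $T=2^ps$, $u=1/8$ and $B=8f(T)$. Take $I_j=(2^{j-1}s,2^js]$ for $j\in[p]$. Then $x_j=T_j/32\ge2B$ for large $s$. By Lemma 3, some $j$ satisfies
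$$
\Lambda_{1/16}(T_j,T_j/32)\le2+\frac{20f(T)}{\sigma^2d}.
$$
As $s\to\infty$, we have $f(T)\to\infty$ and $f(T_j)/f(T)\to1$ for every $j$. $\square$

## Appendix B. Proofs for Section 4

We use two standard inequalities. Let $U_t\in[0,M]$ be adapted, and let $\varepsilon\in(0,1]$. Each of the following holds for all $t$ with probability at least $1-e^{-L}$:
$$
\sum_{s\le t}\mathbb E_sU_s\le(1+\varepsilon)\sum_{s\le t}U_s+\frac{2ML}\varepsilon,\qquad\sum_{s\le t}U_s\le2\sum_{s\le t}\mathbb E_sU_s+ML.\tag{4}
$$
They follow from Ville's inequality and $\mathbb E_se^{\lambda U_s/M}\le\exp((e^\lambda-1)\mathbb E_sU_s/M)$. For the first, take $\lambda=-\varepsilon$ and use $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$. For the second, take $\lambda=1$.

**Proof of Lemma 1.** Write $\zeta=\zeta_t(a_t)$ and $h=a_t^\top V_t^{-1}a_t\le1/2$. Note that $\det V_{t-1}=(1-h)\det V_t$. Projection cannot increase the distance to $\theta$, so expanding the square gives
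$$
Q_t-Q_{t-1}\le-(1-h)\zeta^2+2(1-h)\zeta\epsilon_t+h\epsilon_t^2.
$$
For $v\in[0,1)$, write $e^{vy^2/2}=\mathbb Ee^{\sqrt vyN}$ with $N$ standard normal. The noise assumption then implies, conditionally on the past and $a_t$,
$$
\mathbb E\exp\Big(\frac{b\epsilon_t}\sigma+\frac{v\epsilon_t^2}{2\sigma^2}\Big)\le(1-v)^{-1/2}\exp\Big(\frac{b^2}{2(1-v)}\Big).
$$
For $\lambda\in(0,1]$, take $b=\lambda(1-h)\zeta/\sigma$ and $v=\lambda h$. This yields
$$
\mathbb E\,e^{\lambda(Q_t-Q_{t-1})/(2\sigma^2)}\le(1-h)^{-1/2}\exp\Big(-\frac{\lambda(1-\lambda)(1-h)\zeta^2}{2\sigma^2(1-\lambda h)}\Big).
$$
Since $(1-h)/(1-\lambda h)\ge1/2$, the process
$$
(\det V_t)^{-1/2}\exp\Big(\frac{\lambda Q_t}{2\sigma^2}+\frac{\lambda(1-\lambda)}{4\sigma^2}\sum_{s\le t}\zeta_s(a_s)^2\Big)
$$
is a supermartingale. We have $Q_0\le1$ and $\ln\det V_t\le\gamma_t$. Ville's inequality with $\lambda=1$ gives the bound on $Q_t$. With $\lambda=1/2$ it gives $\sum_{s\le t}\zeta_s(a_s)^2\le4+8\sigma^2(\gamma_t+2L)$. Finally, (4) with $M=4$ and $\varepsilon=1$ bounds $W_t$. $\square$

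**Proof of Theorem 3.**

**1. One period.** This step is the argument of Foster et al. (2020a). Write $\bar a,\Sigma$ for the mean and covariance of $q_t$, and put $y=\|a_t^*-\bar a\|_{\Sigma^{-1}}$. The derivative of the covariance towards the point mass at $a_t^*$ is $(a_t^*-\bar a)(a_t^*-\bar a)^\top-\Sigma$. Optimality of $q_t$ therefore gives
$$
\hat\theta_{t-1}^\top(a_t^*-\bar a)\le\tilde\psi_t-\tilde\psi_ty^2/m.
$$
By Cauchy–Schwarz, $(\theta-\hat\theta_{t-1})^\top(a_t^*-\bar a)\le y\sqrt{D_t}$. Adding these bounds and maximizing over $y$,
$$
\mathbb E_t\Delta_t\le\tilde\psi_t+\frac{mD_t}{4\tilde\psi_t}.\tag{5}
$$

**2. The audit rarely fails.** Fix $t\ge1$, and let $S_t=\sum_{s\le t}\mathbb E_s[a_sa_s^\top]$. Take a $(1/t)$-net of the unit sphere with at most $(1+t)^{2d}$ points. For each point $v$, apply (4) to $(v^\top a_s)^2$ with $L=4\gamma_t$. Both $S_t$ and $G_t$ have norm at most $t$. Hence, with probability at least $1-(1+t)^{-2}$,
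$$
S_t\preceq(1+\varepsilon)G_t+(8\gamma_t/\varepsilon+6)I.
$$
By Lemma 1, $Q_t\vee W_t\le3C_1\gamma_t$ with probability at least $1-3(1+t)^{-2}$. On both events, apply $(y+z)^2\le(1+\varepsilon)y^2+2z^2/\varepsilon$ twice. For all $\vartheta\in\mathbb B$,
$$
\begin{aligned}
W_t(\vartheta)&\le(1+\varepsilon)\|\vartheta-\theta\|_{S_t}^2+2W_t/\varepsilon\\
&\le(1+\varepsilon)^2\|\vartheta-\theta\|_{V_t}^2+C\gamma_t/\varepsilon\\
&\le(1+\varepsilon)^3\|\vartheta-\hat\theta_t\|_{V_t}^2+C_2\gamma_t/\varepsilon.
\end{aligned}
$$
This fixes $C_2$. The audit thus fails at time $t$ with probability at most $4(1+t)^{-2}$.

**3. Expected regret.** The rates $\psi_t$ are non-increasing and sum to at most $g(T)$. By step 2, $\mathbb E\sum_t\tilde\psi_t\le g(T)+C\psi_1/\varepsilon$. Integrating Lemma 1 gives $\mathbb EW_T\le C\gamma_T$. Summing (5) proves the first claim.

**4. The tail.** Work on the event of Lemma 1. Let $s\in[T]$ be the last period such that the audit passes at time $s-1$. Then $\tilde\psi_t\ge\psi_T$ for all $t$, and $\tilde\psi_t\ge\psi_T/\varepsilon$ for $t>s$. Using $D_s\le4$, and (1) at time $s-1$ with $\vartheta=\theta$, we get
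$$
\psi_T\sum_{t\le T}\frac{D_t}{\tilde\psi_t}\le W_{s-1}+4+\varepsilon W_T\le(1+C\varepsilon)2\sigma^2L+C\gamma_T/\varepsilon.
$$
Also $\sum_t\tilde\psi_t\le g(T)/\varepsilon$. By Azuma–Hoeffding, with probability at least $1-e^{-L}$,
$$
R(T)-\sum_t\mathbb E_t\Delta_t\le\sqrt{2TL}\le\frac{\varepsilon L}{\psi_T}+\frac{g(T)}{2\varepsilon}.
$$
Combining these bounds with (5) proves the second claim. $\square$

**Proof of Corollary 1.** In the fixed-time schedule, $T\psi_T/g(T)=1$. In the any-time schedule, concavity gives $\psi_T\ge(g(\lambda T)-g(T))/((\lambda-1)T)$ for $\lambda>1$. Letting $T\to\infty$ and then $\lambda\to1$ shows that $\liminf T\psi_T/g(T)\ge\alpha$.

In both cases $m\gamma_T/\psi_T=o(g(T))$, so Algorithm 1 meets the budget. For $x=\rho T^\delta$, Theorem 3 gives
$$
\Lambda_0(T,x)\ge(1-o(1))\frac{2x\psi_T}{(1+C\varepsilon)m\sigma^2}.
$$
Let $\varepsilon\to0$ and compare with Theorem 1. $\square$

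**Proof of Theorem 4.** Fix an instance in $\mathcal I_\Delta$, and put $B=g(T)\wedge f(T)/\Delta$. All sums run over $t\le T$. In both schedules, $f_t$ is non-decreasing, $\psi_t$ and $\xi_t$ are non-increasing, and
$$
\phi_t\le\xi_t\psi_t,\qquad\sum_t\phi_t\le f(T),\qquad\sum_t\psi_t\mathbf 1\{\xi_t>v\}\le g(T)\wedge\frac{f(T)}v\quad(v\ge0).\tag{6}
$$
These are immediate in the fixed-time case. In the any-time case, the first follows from $f(t-1)\ge\xi_tg(t-1)$. For the third, the last $t$ with $\xi_t>v$ satisfies $g(t)\le f(t)/v$.

For $y\ge0$, write $\langle y\rangle=y\mathbf 1\{y>\Delta/12\}$. Since $\Delta_t$ is either zero or at least $\Delta$, for nonnegative $y_i$ we have
$$
\Delta_t\le y_1+\dots+y_6\quad\Longrightarrow\quad\Delta_t\le2\big(\langle y_1\rangle+\dots+\langle y_6\rangle\big).\tag{7}
$$

**1. Confidence widths.** If $Q_{t-1}\le\ell$, then $\|\hat\theta_{t-1}-\theta\|^2_{G_{t-1}+\ell I}\le5\ell$, and hence
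$$
|\zeta_t(a)|\le3w_t(a,\ell)\qquad\text{for all }a.\tag{8}
$$
The width $w_t(a,\ell)\le1$ is non-decreasing in $\ell$, while $w_t(a,\ell)^2/\ell$ is non-increasing. On $(0,1]$, $\ell_t(u)$ increases and $\ell_t(u)/u^2$ decreases. So $w_t(a,\ell_t(u))/u$ is continuous and non-increasing, and it is at most one exactly when $u\ge b_t(a)$. It follows that
$$
w_t(a,\ell_t(u))\le u\vee b_t(a).\tag{9}
$$

**2. The sum of the bonuses.** Fix $u\in(0,1]$, let $\ell=\ell_T(u)$, and let $N(u)$ count the periods with $b_t(a_t)>u$. In each such period, $a_t^\top(G_{t-1}+\ell I)^{-1}a_t>u^2/\ell$. This remains true if the Gram matrix includes only the earlier counted periods. Comparing its determinant and trace gives
$$
(1+u^2/\ell)^{N(u)}\le\big(1+N(u)/(d\ell)\big)^d.
$$
By (2), $u^2/\ell\le d/f(T)\le1$. Thus $y=N(u)u^2/(d\ell)$ satisfies
$$
y\ln2\le\ln(1+y/u^2)\le y/4+1+2\ln(1/u).
$$
Hence $y\le5\ln(e/u)$, which says $N(u)\le5f(T)/u^2$. Integrating this bound gives
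$$
\sum_tb_t(a_t)\mathbf 1\{b_t(a_t)>v\}\le10f(T)/v.
$$
We use it with $v=\xi_T\vee\Delta/36$.

For the other part of the bonus, $\sum_ta_t^\top V_{t-1}^{-1}a_t\le2\ln\det V_T\le2\gamma_T$. Therefore $\sum_tw_t(a_t,3C_1\gamma_t)^2\le C\gamma_T^2$. By Cauchy–Schwarz and $\langle y\rangle\le12y^2/\Delta$, this part contributes at most $C(\gamma_T\sqrt T\wedge\gamma_T^2/\Delta)$. Using (2), on every sample path,
$$
\sum_t\langle\mathrm{rad}_t(a_t)\rangle\le CB.\tag{10}
$$

**3. The cost of exploration.** Let $P_t=\langle\mathrm{rad}_t(o_t)\rangle+\langle\hat\Delta_t(a_t)\rangle$. The action $o_t$ is played with probability at least $1/2$, and $\hat\Delta_t(o_t)\le\mathrm{rad}_t(o_t)$. By the definition of $\omega_t$ and (6),
$$
\langle\mathrm{rad}_t(o_t)\rangle\le2\mathbb E_t\langle\mathrm{rad}_t(a_t)\rangle,
$$
$$
\mathbb E_t\langle\hat\Delta_t(a_t)\rangle\le\langle\mathrm{rad}_t(o_t)\rangle+\psi_t\mathbf 1\{\xi_t>\Delta/36\}+(\psi_t\wedge12\phi_t/\Delta).
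$$
Together with (6) and (10), these give $\mathbb E\sum_tP_t\le CB$. By (4), with probability at least $1-2e^{-L}$, they also give
$$
\sum_tP_t\le C(B+L).\tag{11}
$$

**4. Expected regret.** Let $Y_t=\theta^\top a_t^*-\max_{a\in\mathcal A_t}\hat\theta_{t-1}^\top a$. Then
$$
\Delta_t=Y_t+\hat\Delta_t(a_t)+\zeta_t(a_t).
$$
If $-\zeta_t(a_t^*)\le\mathrm{rad}_t(a_t^*)$, the choice of $o_t$ gives $Y_t\le\mathrm{rad}_t(o_t)$. By Lemma 1 and (8), $|\zeta_t(a)|\le\mathrm{rad}_t(a)$ for all $a$, except with probability $3(1+t)^{-2}$. On that event, (7) gives $\Delta_t\le2P_t+2\langle\mathrm{rad}_t(a_t)\rangle$. Summing proves part 1, since $B\ge c$ by (2).

**5. Regret when optimism fails.** Let $u_t\in(0,1]$ satisfy either $u_t=1$ or $Q_{t-1}\le\ell_t(u_t)$. We claim that
$$
\Delta_t\le\mathrm{rad}_t(o_t)+\hat\Delta_t(a_t)+|\zeta_t(a_t)|+2\sqrt{mD_t}+X_t+Z_t,\tag{12}
$$
where
$$
X_t=3\xi_t\wedge\frac{mD_t}{\psi_t},\qquad Z_t=3u_t\mathbf 1\{4mD_t\ge\phi_t\}.
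$$
Put $s=\hat\Delta_t(a_t^*)$ and $y=-\zeta_t(a_t^*)$, so that $Y_t=y-s$. By step 4, we may assume that $y>s$ and $y>\mathrm{rad}_t(a_t^*)$. The actions span at most $m+1\le2m$ dimensions, so the choice of $\mu_t$ gives
$$
\omega_t(a_t^*)\,y^2\le4mD_t.
$$
There are three cases.

- If $\omega_t(a_t^*)=1$, then $Y_t\le2\sqrt{mD_t}$.
- If $\omega_t(a_t^*)<1$ and $y\le3\xi_t$, then $\omega_t(a_t^*)=\psi_t/s$. Since $y^2\ge4sY_t$, we get $Y_t\le X_t$.
- If $\omega_t(a_t^*)<1$ and $y>3\xi_t$, then $y>3b_t(a_t^*)$. By (8) and (9), or by $y\le2$ when $u_t=1$, we have $y\le3u_t$. In either branch of $\omega_t$, the inequalities $y>s$ and $\phi_t\le\xi_t\psi_t$ give $\omega_t(a_t^*)y^2\ge\phi_t$. Hence $Y_t\le Z_t$.

This proves (12).

**6. The first five terms of (12).** We may assume $x\le2T$. Let $\Lambda^*=\min\{x\psi_T/m,\Psi(T,x,0)\}$ in part 2, and $\Lambda^*=\Psi(T,x,\Delta)$ in part 3. For a small constant $\eta\le1/8$, set
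$$
L=\frac{\eta\Lambda^*}{2C_1},\qquad L_t=C_1(\gamma_t+L),\qquad u_t=1\wedge\exp\Big(1-\frac{f_t}{dL_t}\Big).
$$
Work on the intersection of the events in Lemma 1 and (11), which has probability at least $1-5e^{-L}$. Either $u_t=1$ or $\ell_t(u_t)=L_t\ge Q_{t-1}$. So (12) applies, and we clip it using (7). The constants $C$ below do not depend on $\eta$.

*Worst-case scenario.* The first five terms sum to at most
$$
C(g(T)+L)+3\sqrt{mTL_T}+\frac{mL_T}{\psi_T}\le C\Big(g(T)+\frac{m\gamma_T}{\psi_T}+\eta x\Big).
$$
Here we used $\sqrt{mTL_T}\le T\psi_T+mL_T/\psi_T$, $\Lambda^*\le x\psi_T/m$, and $T\psi_T\le g(T)\le x\le2T$.

*Gap-dependent scenario.* Since $\tau_T\ge mT/d$, we have
$$
\Lambda^*\le\frac{f(T)}{d\ln(1+m/(2d))}\le\frac{3f(T)}m.
$$
Together with (2), this gives $mL_T\le Cf(T)$. By (11) and $\langle y\rangle\le12y^2/\Delta$, the first four clipped terms sum to at most $Cf(T)/\Delta$. The term $\langle X_t\rangle$ vanishes for $t>x/4$. The periods $t\le x/4$ incur regret at most $x/2$ in total.

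**7. The last term of (12).** If $\gamma_t>L$, then (2) gives $f_t/(dL_t)\ge2\ln(1+t)$. Thus $u_t\le e(1+t)^{-2}$, and these periods contribute at most $6$ to $\sum_tZ_t$.

The remaining periods form an initial segment on which $L_t\le\eta\Lambda^*$. In particular, their $D_t$ sum to at most $\eta\Lambda^*$. Put $v_t=f_t/(d\Lambda^*)$, so that $u_t\le e^{1-v_t/\eta}$. Since $\Lambda^*\le\Psi$,
$$
e^{v_t}-1\ge\min\Big\{\frac1\Delta,\ \frac tx,\ \frac{mf_t}{d\phi_tx}\Big\}.
$$
Classify these periods by the term that attains the minimum.

- For the first term, $u_t\le e\Delta\,2^{1-1/\eta}\le\Delta/36$. Hence $\langle Z_t\rangle=0$.
- For the second, $u_t\le e(1+t/x)^{-1/\eta}$. These periods contribute at most $3e\eta x/(1-\eta)$.
- For the third, $m\Lambda^*v_t/(\phi_tx)\le e^{v_t}-1\le v_te^{v_t}$. Hence $Z_t\le12mu_tD_t/\phi_t\le12e\,xD_t/\Lambda^*$. These periods contribute at most $12e\eta x$.

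So $\sum_t\langle Z_t\rangle\le6+C\eta x$. Choose $\eta$ small, and then choose the constant in the condition on $x$ large. Steps 6 and 7 give $R(T)<x$ on our event. As $\ln5<2$, parts 2 and 3 follow. $\square$

**Proof of Corollary 2.** For known $T$, $\Psi(T,x,\Delta)=\Phi(T,x,\Delta)$ and $\psi_T=g(T)/T$. For unknown $T$, $\tau_t\le Amt/d$ with $A\ge1$. Since $\ln(1+Ay)\le A\ln(1+y)$, we get $\Psi\ge A^{-1}\min_t\Phi$. The proof of Corollary 1 shows that $\inf_tt\psi_t/g(t)>0$. By (2), it follows that $m\gamma_T/\psi_T=O(g(T))$. Theorems 2 and 4 now give part 1.

For part 2, take $x=T/32$ and $\Delta=1/16$. The hypotheses of both theorems hold for large $T$. For known $T$, $\Phi(T,x,\Delta)\asymp f(T)/m$. For unknown $T$, $\tau_t\le t$ and concavity give
$$
\Psi\ge\min_{t\le T}\frac{xf(t)}{dt}=\frac{f(T)}{32d}.
$$
This matches part 3 of Theorem 2. $\square$

## Appendix C. Proofs for Section 5

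**Proof of Proposition 1.** Let $B=\sup_{\mathcal I_\Delta}\mathbb E[R(T)]$. If $B>T^{1/4}$, the claim holds for large $T$, so assume $B\le T^{1/4}$.

Apply Lemma 3 with $u=2\Delta$ and $J=pH$ intervals of length $\lfloor T/J\rfloor$. For large $T$, we have $x_j\ge T^{3/4}\ge2B$. Markov's inequality then gives $\Lambda_\Delta(T,x_j)\ge\frac12\ln T$. Hence
$$
\frac{dH}4\Big(\frac12\ln T-2\Big)\le\frac{10\Delta B}{\sigma^2}.
$$
Since $H=\lfloor\log_4(1/(4\Delta))\rfloor\ge c\ln(1/\Delta)$, the claim follows. $\square$
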